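# A multiplier-free convergence proof for the perturbed proximal primal–dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Hajinezhad and Hong for the perturbed proximal primal–dual algorithm (PProx-PDA). Two consecutive optimality conditions are added, with weights chosen so that the dual variable cancels. The result is a descent inequality for a nonnegative function of the primal iterates alone. This one inequality replaces the three lemmas of the original proof and covers all of its parameter choices. It also gives the accuracy estimate, improves the original iteration bound from $\mathcal O(\theta^{-2})$ to $\mathcal O(\theta^{-1})$, and leads to a short complete proof for the variant with increasing accuracy.

**Keywords** Nonconvex optimization · Primal–dual algorithms · Quadratic penalty

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

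## 1 Introduction

### 1.1 The problem and the algorithm

We study the problem

$$\min_{x\in X}\ \phi(x):=f(x)+h(x),\quad\text{s.t.}\quad Ax=b, \tag{1}$$

where $f:\mathbb R^N\to\mathbb R$ is smooth, $h:\mathbb R^N\to\mathbb R$ is convex, and $X$ is convex and compact. The function $f$ may be nonconvex, $h$ may be nonsmooth, and $A\in\mathbb R^{M\times N}$ may have any rank.

Fix a scaling matrix $B$ and parameters $\rho,\beta,\gamma>0$ with $\rho\gamma<1$. Throughout, we write

$$\tau:=\rho\gamma\in(0,1),\qquad q:=1-\tau .$$

Hajinezhad and Hong [2] proposed the following method.

> **Algorithm 1 (PProx-PDA).** Given $x^0$ and $\lambda^0$, compute for $r=0,1,\dots$
>
> $$x^{r+1}\in\arg\min_{x\in X}\Big\{\langle\nabla f(x^r),x-x^r\rangle+h(x)+\langle q\lambda^r,Ax-b\rangle+\frac\rho2\|Ax-b\|^2+\frac\beta2\|B(x-x^r)\|^2\Big\}, \tag{2a}$$
>
> $$\lambda^{r+1}=q\lambda^r+\rho(Ax^{r+1}-b). \tag{2b}$$

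Their main result [2, Theorem 1] states that the iterates are bounded, that successive differences tend to zero, and that all accumulation points are approximately stationary. Its parameter condition [2, (33)] asks for $\rho>\beta$ and for some $c>1/\tau-1$ with $\beta>(3+4c)L$. Every such choice satisfies

$$\rho\ge\beta>\Big(\frac4\tau-1\Big)L, \tag{3}$$

where $L$ is the Lipschitz constant of $\nabla f$.

### 1.2 Motivating applications

Problem (1) includes sparse subspace estimation and exact or partial consensus over networks [2, Sect. 1.2]. In these models the primal step is nonsmooth or constrained, so its optimality condition cannot be solved for $A^T\lambda^r$. The usual bound on dual differences by primal differences is then unavailable. The proof below needs no estimate on the dual variable to obtain descent.

### 1.3 Literature review and contribution

#### 1.3.1 Literature on related analyses

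The proof in [2] has three preparatory parts. Lemma 1 there estimates the primal and dual differences. Lemma 2 estimates the change of a perturbed augmented Lagrangian. The two are combined, with a free weight $c$, into a potential function whose lower bound is the subject of Lemma 3.

Later analyses of related methods also use primal–dual potentials. Yang et al. [12] follow the same plan for a Jacobi-type ADMM, and Zhou et al. [13] construct such a potential for a two-block ADMM. Kong and Monteiro [4] obtain descent without comparing consecutive optimality conditions. To do so they scale the dual stepsize by a factor $\chi$ with $(1-\tau)(2-\tau)\chi<\tau^2$. For the update (2b), where $\chi=1$, this would require $\tau>2/3$. Melo, Monteiro and Wang [8] analyze an inexact, nonlinearized method with the update (2b), and bound its number of outer iterations independently of the penalty parameter.

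#### 1.3.2 Literature on the ideas used here

The closest calculation to ours is Lemma 3.3 of Hong [3]. It treats the smooth unperturbed case $\tau=0$ and adds two consecutive optimality conditions with equal weights. The multiplier cancels there too, but no objective values appear and the estimate does not give descent by itself. Lemma 1 of [2] keeps the equal weights when $\tau>0$.

Purely primal forms of primal–dual methods are known from EXTRA [11], its connection with Prox-PDA [3], and the work of Malitsky [7]. A potential of the form "objective plus kinetic energy" is standard for inertial methods [1, 9]. The perturbation goes back to dual regularization [5], whose link with quadratic penalties is well known; see [6, Lemma 3.1] for a recent form. The two elementary facts we use about (2b), a geometric-series bound and a recursion for differences, appear in [12, Proposition 4] and [4, Lemma 3.1].

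#### 1.3.3 Contributions of this work

We add the two optimality conditions with weights $1$ and $q$. The multipliers then enter only through

$$\lambda^{r+1}-q\lambda^r=\rho(Ax^{r+1}-b).$$

Since the weights differ, a fraction $1-q=\tau$ of the objective also survives. The sum is therefore already a descent inequality, and its potential is a sum of nonnegative terms. There is no Lagrangian to track, no dual ascent to compensate, no weight $c$ to tune, and no lower bound to prove. To our knowledge this argument is new.

Lemma 1 and Theorem 1 contain the entire proof of the main theorem. The later sections use the same inequality to recover Corollaries 1 and 2 and Theorem 2 of [2].

**Notation** Norms are Euclidean for vectors and spectral for matrices. We set

$$d^r:=x^r-x^{r-1},\qquad \delta^r:=\lambda^r-\lambda^{r-1},\qquad u^r:=Ax^r-b .$$

## 2 Convergence analysis of PProx-PDA

We work under the following hypotheses.

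**Assumption A**

- A1. $\nabla f$ is $L$-Lipschitz on $X$, where $L>0$, and $f\ge0$ on $X$.
- A2. $h:\mathbb R^N\to\mathbb R$ is convex, and $h\ge0$ on $X$.
- A3. $X$ is nonempty, convex and compact.
- A4. $A^TA+B^TB\succeq I$.

These are the assumptions of [2], without feasibility of (1) and boundedness of the subgradients of $h$. For the asymptotic results we may assume $x^0\in X$, by discarding the first iterate if necessary.

By (2b), the gradient at $x^r$ of the smooth part of the subproblem defining $x^r$ is

$$v^r:=\nabla f(x^{r-1})+A^T\lambda^r+\beta B^TBd^r .$$

The optimality condition of that convex subproblem is therefore

$$h(x^r)-h(y)+\langle v^r,x^r-y\rangle\le0,\qquad\forall\,y\in X,\ r\ge1. \tag{4}$$

Define the potential $E^r$ and the matrix $S$ by

$$E^r:=\tau\phi(x^r)+\frac\rho2\|u^r\|^2+\frac q2\big(\beta\|Bd^r\|^2+L\|d^r\|^2\big)\ \ge\ 0, \tag{5}$$

$$S:=\frac\rho2A^TA+\tau\beta B^TB-\Big(1-\frac\tau2\Big)LI. \tag{6}$$

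**Lemma 1** *Under Assumption A, for every $r\ge1$,*

$$E^{r+1}+\langle d^{r+1},Sd^{r+1}\rangle\le E^r. \tag{7}$$

*If (3) holds, then $S\succeq LI$.*

*Proof* Take (4) at index $r+1$ with $y=x^r$, and add $q$ times (4) at index $r$ with $y=x^{r+1}$. Since $\lambda^{r+1}-q\lambda^r=\rho u^{r+1}$, we obtain

$$\begin{aligned}
&\tau\big(h(x^{r+1})-h(x^r)\big)+\langle\nabla f(x^r)-q\nabla f(x^{r-1}),d^{r+1}\rangle\\
&\qquad+\rho\langle u^{r+1},Ad^{r+1}\rangle+\beta\langle Bd^{r+1}-qBd^r,Bd^{r+1}\rangle\le0.
\end{aligned} \tag{8}$$

In the first inner product, write the left factor as $\tau\nabla f(x^r)+q(\nabla f(x^r)-\nabla f(x^{r-1}))$. The four resulting terms satisfy

$$\tau\langle\nabla f(x^r),d^{r+1}\rangle\ge\tau\big(f(x^{r+1})-f(x^r)\big)-\frac{\tau L}2\|d^{r+1}\|^2, \tag{9a}$$

$$q\langle\nabla f(x^r)-\nabla f(x^{r-1}),d^{r+1}\rangle\ge\frac{qL}2\big(\|d^{r+1}\|^2-\|d^r\|^2\big)-qL\|d^{r+1}\|^2, \tag{9b}$$

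$$\rho\langle u^{r+1},Ad^{r+1}\rangle=\frac\rho2\big(\|u^{r+1}\|^2-\|u^r\|^2\big)+\frac\rho2\|Ad^{r+1}\|^2, \tag{9c}$$

$$\beta\langle Bd^{r+1}-qBd^r,Bd^{r+1}\rangle\ge\frac{q\beta}2\big(\|Bd^{r+1}\|^2-\|Bd^r\|^2\big)+\tau\beta\|Bd^{r+1}\|^2. \tag{9d}$$

Here (9a) is the usual quadratic upper bound for a function with Lipschitz gradient, and (9c) expands $u^r=u^{r+1}-Ad^{r+1}$. Both (9b) and (9d) use Cauchy–Schwarz and $2st\le s^2+t^2$, with A1 in (9b).

Substitute these into (8). The differences add up to $E^{r+1}-E^r$. Since $\tau/2+q=1-\tau/2$, the remaining terms add up to $\langle d^{r+1},Sd^{r+1}\rangle$. This proves (7).

Under (3) we have $\min\{\rho/2,\tau\beta\}\ge\tau\beta/2>(2-\tau/2)L$, so A4 gives $S\succeq LI$. □

We use the notion of stationarity from [2].

**Definition 1** A pair $(x^*,\lambda^*)$ with $x^*\in X$ is an *$\epsilon$-stationary solution* of (1) if, for some $\xi^*\in\partial h(x^*)$,

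$$\|Ax^*-b\|^2\le\epsilon,\qquad\langle\nabla f(x^*)+A^T\lambda^*+\xi^*,x^*-y\rangle\le0,\quad\forall\,y\in X. \tag{10}$$

It is a *stationary solution* if this holds with $\epsilon=0$.

**Theorem 1** *Let Assumption A hold, and suppose that the parameters satisfy (3), or more generally that $S\succ0$. Then, from any starting point, the iterates of PProx-PDA have the following properties.*

- *The sequences $\{x^r\}$ and $\{\lambda^r\}$ are bounded, $x^{r+1}-x^r\to0$, and $\lambda^{r+1}-\lambda^r\to0$.*
- *Every accumulation point $(x^*,\lambda^*)$ is a $(\gamma^2\|\lambda^*\|^2)$-stationary solution of (1).*

*Proof* Summing (7) and using $E^r\ge0$ and $S\succ0$ gives $d^r\to0$. The points $x^r$ lie in the compact set $X$, and iterating (2b) gives

$$\|\lambda^r\|\le\|\lambda^0\|+\frac\rho\tau\max_{x\in X}\|Ax-b\|.$$

Taking differences in (2b) gives $\delta^{r+1}=q\delta^r+\rho Ad^{r+1}$. Thus the finite number $\ell:=\limsup_r\|\delta^r\|$ satisfies $\ell\le q\ell$, so $\ell=0$.

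Now let $(x^r,\lambda^r)\to(x^*,\lambda^*)$ along a subsequence. Then $(x^{r-1},\lambda^{r-1})$ has the same limit. Passing to the limit in (2b) gives $Ax^*-b=\gamma\lambda^*$, and hence the first part of (10).

Along the subsequence, $v^r\to v^*:=\nabla f(x^*)+A^T\lambda^*$. The finite convex function $h$ is continuous, so (4) shows that $x^*$ minimizes $h+\langle v^*,\cdot\rangle$ over $X$. At a minimizer $x^*$ over a convex set $X$, a finite convex function on $\mathbb R^N$ has a subgradient $\zeta$ with $\langle\zeta,x^*-y\rangle\le0$ for all $y\in X$ [10, Theorem 27.4]. Here $\zeta=v^*+\xi^*$ with $\xi^*\in\partial h(x^*)$, which is the second part of (10). □

**Remark 1** The quantity $E^r/\tau$ is the quadratic penalty function $\phi(x)+\|Ax-b\|^2/(2\gamma)$ at $x^r$, plus a kinetic term. In this sense PProx-PDA is an inertial descent method for the penalty function.

### 2.1 The choice of perturbation parameter

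In this subsection and the next we use the initialization of [2]:

$$x^0\in X,\qquad Ax^0=b,\qquad\lambda^0=0. \tag{11}$$

Write $\phi_0:=\phi(x^0)$.

**Corollary 1** *Under the hypotheses of Theorem 1 and (11), for every $R\ge1$,*

$$E^R+\sum_{r=1}^R\langle d^r,Sd^r\rangle\le\phi_0. \tag{12}$$

*In particular, $\|Ax^r-b\|^2\le2\phi_0/\rho$ for all $r$, and every accumulation point is a $(2\phi_0/\rho)$-stationary solution.*

*Proof* By (11), $u^1=Ad^1$ and $\lambda^1=\rho Ad^1$. Hence

$$\begin{aligned}
E^1+\langle d^1,Sd^1\rangle&=\tau\phi(x^1)+\rho\|Ad^1\|^2+\frac{1+\tau}2\beta\|Bd^1\|^2-\frac L2\|d^1\|^2\\
&\le\phi(x^1)+\rho\|Ad^1\|^2+\beta\|Bd^1\|^2-\frac L2\|d^1\|^2\ \le\ \phi_0 .
\end{aligned}$$

The last step combines (4), for $r=1$ and $y=x^0$, with (9a) for $r=0$. Adding (7) for $r=1,\dots,R-1$ gives (12). The other claims follow from $\frac\rho2\|u^R\|^2\le E^R$ and Theorem 1. □

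For fixed $\tau$, the accuracy $2\phi_0/\rho=2\phi_0\gamma/\tau$ is thus proportional to $\gamma$. The choice in [2, Corollary 1] is $\tau=1/2$, $\beta>11L$ and $\rho=\frac12\max\{\beta,1/\epsilon\}$. It gives $S\succeq\frac14(\beta-3L)I\succ0$ and accuracy $4\phi_0\epsilon$, which recovers the $\mathcal O(\epsilon)$ bound proved there.

### 2.2 Convergence rate analysis

Let $\Pi(z):=\arg\min_{y\in X}\{h(y)+\frac\beta2\|y-z\|^2\}$. As the proximity operator of a convex function, $\Pi$ is nonexpansive. The stationarity measure of [2] is

$$Q(x,\lambda):=\Big\|x-\Pi\Big(x-\frac1\beta\big(\nabla f(x)+A^T\lambda\big)\Big)\Big\|^2+\|Ax-b\|^2 .$$

**Corollary 2** *Under Assumption A, (3) and (11), for every $R\ge1$,*

$$\min_{1\le r\le R}Q(x^r,\lambda^r)\le\frac{(1+\|B\|^2)^2\phi_0}{LR}+\frac{2\phi_0}\rho .$$

*Hence, if $\theta>0$ and $\rho\ge4\phi_0/\theta$, then $Q\le\theta$ is reached within $\mathcal O(1/\theta)$ iterations.*

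*Proof* Condition (4) says that $x^r=\Pi(x^r-v^r/\beta)$. By nonexpansiveness, the first norm in $Q(x^r,\lambda^r)$ is at most

$$\frac1\beta\big\|\nabla f(x^r)-\nabla f(x^{r-1})-\beta B^TBd^r\big\|\le(1+\|B\|^2)\|d^r\| .$$

By (12) and $S\succeq LI$, some $r\le R$ has $\|d^r\|^2\le\phi_0/(LR)$. Corollary 1 bounds the second term of $Q$. □

**Remark 2** Corollary 2 of [2] reaches $Q\le5\theta$ in $\mathcal O(1/\theta^2)$ iterations with $\rho=2\tau P_c^0/(q\theta)$. The constant $P_c^0$, defined in [2, (50)], is at least $2(1+cq)\phi_0$. Since $c>q/\tau$, we have $\tau P_c^0\ge2(\tau+q^2)\phi_0\ge2q\phi_0$. Thus $\rho\ge4\phi_0/\theta$, and our bound applies to the same parameters. In both results $B$ is fixed and an iteration is one exact solution of (2a). Our order agrees with the outer-iteration bound for the related method in [8, Theorem 4].

## 3 The algorithm with increasing accuracy

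The second algorithm of [2], PProx-PDA-IA, computes $(x^{r+1},\lambda^{r+1})$ by (2a)–(2b) with positive parameters $(\rho_{r+1},\beta_{r+1},\gamma_{r+1})$. The following conditions are imposed there.

**Assumption B**

- B1. $\rho_r\gamma_r=\tau\in(0,1)$ is constant.
- B2. $\rho_{r+1}-\rho_r=D>0$ is constant.
- B3. $\beta_r=c_0\rho_r$ for all large $r$, where $c_0>1$.
- B4. $\|\lambda^r\|\le\Lambda$ for some $\Lambda$ and all $r$.

The next result is [2, Theorem 2], whose proof is outlined in the journal version and otherwise deferred to an online version. We do not need its additional parameter condition [2, (70)].

**Theorem 2** *Under Assumptions A and B, every accumulation point of the iterates of PProx-PDA-IA is a stationary solution of (1).*

*Proof* Define $v^r$, $E^r$ and $S_r$ as before, using $(\rho_r,\beta_r)$. Condition (4) still holds. All indices below are large enough for B3 to apply. Since $\rho_ru^r=\lambda^r-q\lambda^{r-1}$, we have $\|u^r\|\le2\Lambda/\rho_r$, and therefore

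$$\sum_r\|u^r\|^2<\infty. \tag{13}$$

**Step 1 (weights $1$ and $q$).** Form (8) as in Lemma 1. Estimates (9a) and (9b) are unchanged. Using $\rho_{r+1}=\rho_r+D$ and $\beta_r\le\beta_{r+1}$, the other two become

$$\rho_{r+1}\langle u^{r+1},Ad^{r+1}\rangle=\frac{\rho_{r+1}}2\|u^{r+1}\|^2-\frac{\rho_r+D}2\|u^r\|^2+\frac{\rho_{r+1}}2\|Ad^{r+1}\|^2,$$

$$\langle\beta_{r+1}Bd^{r+1}-q\beta_rBd^r,Bd^{r+1}\rangle\ge\frac q2\big(\beta_{r+1}\|Bd^{r+1}\|^2-\beta_r\|Bd^r\|^2\big)+\tau\beta_{r+1}\|Bd^{r+1}\|^2 .$$

Consequently,

$$E^{r+1}+\langle d^{r+1},S_{r+1}d^{r+1}\rangle\le E^r+\frac D2\|u^r\|^2 .$$

By A4 and B3, $S_r\succeq(\tau\rho_r/2-L)I\succeq(\tau\rho_r/4)I$ for large $r$. Summing, and using (13) and $E^r\ge0$, we get

$$\sum_r\rho_r\|d^r\|^2<\infty. \tag{14}$$

**Step 2 (equal weights).** We show that $w^r:=\rho_rBd^r$ tends to zero. Adding the same two instances of (4) with equal weights, as in [2], gives $\langle v^{r+1}-v^r,d^{r+1}\rangle\le0$. Multiply this by $2\rho_{r+1}$ and use

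$$\rho_{r+1}Ad^{r+1}=\rho_{r+1}u^{r+1}-\rho_ru^r-Du^r=\delta^{r+1}-q\delta^r-Du^r .$$

Together with A1, this yields

$$2\langle\delta^{r+1},\delta^{r+1}-q\delta^r-Du^r\rangle+2c_0\langle w^{r+1}-w^r,w^{r+1}\rangle\le L\rho_{r+1}\big(\|d^r\|^2+\|d^{r+1}\|^2\big).$$

By Young's inequality and $q+\tau=1$, the first term is at least $\|\delta^{r+1}\|^2-q\|\delta^r\|^2-\frac{D^2}\tau\|u^r\|^2$. The second is at least $c_0(\|w^{r+1}\|^2-\|w^r\|^2)$. Setting $W_r:=\|\delta^r\|^2+c_0\|w^r\|^2$, we obtain

$$W_{r+1}+\tau\|\delta^r\|^2\le W_r+\eta_r,\qquad\eta_r:=\frac{D^2}\tau\|u^r\|^2+L\rho_{r+1}\big(\|d^r\|^2+\|d^{r+1}\|^2\big). \tag{15}$$

The sequence $\eta_r$ is summable by (13), (14) and $\rho_{r+1}/\rho_r\to1$. Thus $W_r+\sum_{j\ge r}\eta_j$ is nonnegative and nonincreasing, so $W_r$ converges. Then (15) gives $\delta^r\to0$, so $\|w^r\|$ converges too. Its limit must be zero, because $\sum_r\|w^r\|^2/\rho_r<\infty$ by (14), whereas $\sum_r1/\rho_r=\infty$.

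**Step 3 (the limit).** Let $(x^r,\lambda^r)\to(x^*,\lambda^*)$ along a subsequence. By (13), $Ax^*=b$. By (14) and Step 2, along this subsequence

$$v^r=\nabla f(x^{r-1})+A^T\lambda^r+c_0B^Tw^r\to\nabla f(x^*)+A^T\lambda^* .$$

The last paragraph of the proof of Theorem 1 now gives (10) with $\epsilon=0$. □

## 4 Conclusion

When consecutive optimality conditions are weighted by the discount factor of the dual update, the multiplier drops out of the descent analysis of PProx-PDA. The resulting inequality (7) proves the main theorem of [2] under the weaker parameter condition $S\succ0$. It also gives the accuracy and rate estimates, and with one further estimate it covers the variant with increasing accuracy.
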